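\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\TK}[1]{\tau^{\rm Ker}_{#1}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{Step #1.}\ }

\title{Large Spikes in Stochastic Gradient Descent:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Gess and Heydecker on loss spikes of stochastic gradient descent for a shallow linear network. The error of linearisation is bounded by the accumulated loss, which is controlled by two geometric series and one telescoping sum. The only martingale estimate used is Lundberg's inequality. No decomposition into scales, change of measure, Khas'minskii lemma or auxiliary coupled process is needed. In the deflationary regime, the argument also removes a logarithmic restriction on the height of the spike.
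\end{abstract}

\section{Introduction}

When a neural network is trained with a large learning rate, the loss may rise by orders of magnitude before the parameters settle in a flatter region. For gradient descent, this is the \emph{catapult mechanism} \cite{Lew,Zhu1}. Under stochastic gradient descent (SGD) such spikes recur, and they have been linked empirically to better generalisation \cite{Zhu2}.

Gess and Heydecker \cite{GH} determined how likely spikes are in a shallow model. The sign of an explicit log-drift separates an \emph{inflationary} regime, where a spike is typical, from a \emph{deflationary} regime, where its probability is a power of its height. For the linearised dynamics, these are classical facts about random walks. Most of the proof in \cite{GH} concerns the nonlinear feedback: every step changes the curvature, and hence the law of all later steps. This suggests the question:
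\begin{center}
\emph{Can the event which decides whether a spike occurs\\ also control the change in curvature?}
\end{center}

\subsection{Contribution}

We show that it can, and obtain a self-contained proof of \cite[Theorem 1]{GH}, including its four quantitative forms \cite[Theorems 3--6]{GH}. The simplifications are as follows.
\begin{enumerate}
\item For the deflationary upper bound, we keep the prediction under a \emph{decaying} barrier. This replaces the slow-escape estimate \cite[Proposition 4.2]{GH} and its summation over scales.
\item For the deflationary lower bound, we repeat a favourable event on blocks of \emph{fixed} length. This replaces the tilted measure of \cite[Lemma 4.1]{GH} and the induction over scales.
\item In the inflationary regime, a telescoping sum reduces slow escape to the inequality which already bounds the hitting time. This replaces Khas'minskii's lemma.
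\item For large spikes, a deterministic one-step inequality replaces the coupling with a modified process.
\end{enumerate}
Points 1--2 give the power law for all heights $M\le\kappa\sqrt{n/\eta}$ of the prediction, whereas \cite{GH} requires $M\lesssim\sqrt{n/\eta}\,/\log^{1/\beta}(n/\eta)$. The new range has the optimal order in $n$, since the prediction never exceeds $\lambda_0\sqrt n/2$. We do not revisit the separate results of \cite{GH} on ReLU networks.

\subsection{The Model \& Main Results}

The network is $F(\Theta;s)=n^{-1/2}\sum_{r=1}^n a_rw_rs$. The data $s_1,\dots,s_m$ have label $0$ and sampling probabilities $p_i>0$. The prediction and the curvature are
\[
\mu=\frac1{\sqrt n}\sum_{r=1}^n a_rw_r,\qquad \lambda=\frac1n\sum_{r=1}^n(a_r^2+w_r^2).
\]
The loss is a constant multiple of $\mu^2$, and we identify the two. Step $t+1$ of SGD draws an index $i=i(t+1)$ and makes a gradient step of size $\eta$ on $\frac12F(\Theta;s_i)^2$. This sends $(w_r,a_r)$ to $(w_r-za_r,\,a_r-zw_r)$, where $z=\eta s_i^2\mu(t)/\sqrt n$. Expanding, as in \cite{Lew,GH}, gives
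\begin{equation}\label{eq:sgd}
\begin{split}
\mu(t+1)&=\Big(1-\eta\lambda(t)s_i^2+\frac{\eta^2s_i^4\mu(t)^2}{n}\Big)\mu(t),\\
\lambda(t+1)&=\lambda(t)-\frac{\eta s_i^2\mu(t)^2}{n}\big(4-\eta\lambda(t)s_i^2\big).
\end{split}
\end{equation}

\begin{assumption}\label{ass}
The indices $i(t)$ are independent with law $\{p_i\}$. The initial weights have deterministic prediction $\mu_0\ne0$ and curvature $\lambda_0$, with
\[
\lambda_{\rm crit}:=\frac{2}{\eta s_\star^2}<\lambda_0<\frac4{\eta s_\star^2}=:\lambda_{\max},\qquad s_\star:=\max_i|s_i|.
\]
\end{assumption}

This assumption is in force throughout. Constants may depend on the data, $\eta$ and $\lambda_0$, but never on $n$, $\mu_0$ or the height of the spike. Put $b_i(\lambda):=|1-\eta\lambda s_i^2|$ and
\[
G(\lambda):=\sum_ip_i\log b_i(\lambda)\in[-\infty,\infty),\qquad
\vartheta(\lambda):=\sup\Big\{\theta\ge0:\sum_ip_ib_i(\lambda)^\theta\le1\Big\}.
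\]
For $\delta>0$, let $I_\delta:=\{i:b_i(\lambda_0)>1+\delta\}$ and $p_\delta:=\sum_{i\in I_\delta}p_i$. The following statement summarises Theorems \ref{thm:inf}--\ref{thm:largedef}.

\begin{theorem}[cf.\ {\cite[Theorem 1]{GH}}]\label{thm:main}\leavevmode
\begin{enumerate}[label=\alph*)]
\item \emph{[Inflationary Case]} Let $G(\lambda_0)>0$. As $L/\mu_0^2\to\infty$ and $\eta L/n\to0$, with probability tending to $1$ the loss first reaches $L$ at time
\[
(1+o(1))\,\frac{\log(L/\mu_0^2)}{2G(\lambda_0)}.
\]
For an explicit $\lambda_\dagger\in(0,\lambda_0)$, the curvature is below $\lambda_\dagger$ after at most a further
\[
C\log\Big((\lambda_0-\lambda_\dagger)\frac{n}{\eta L}\Big)+\mathcal O_\PP(1)\quad\text{steps.}
\]
\item \emph{[Deflationary Case]} Let $G(\lambda_0)<0$ and $0<\vartheta_-<\vartheta(\lambda_0)<\vartheta_+$. There are $\kappa,c>0$ such that, for $\mu_0^2\le L\le\kappa^2n/\eta$,
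\[
c\,(\mu_0^2/L)^{\vartheta_+/2}\le\PP(\text{the loss reaches }L)\le(\mu_0^2/L)^{\vartheta_-/2}.
\]
There is also an explicit $C>0$ such that, if $p_\delta>0$ and $\lambda_0-C\delta\lambda_{\max}\le\lambda\le\lambda_0$, then the loss reaches $\kappa^2n/\eta$ and the curvature falls below $\lambda$ with probability at least
\[
c_\delta\big(|\mu_0|/\sqrt{n/\eta}\,\big)^{\vartheta_+},\qquad c_\delta>0.
\]
\end{enumerate}
\end{theorem}

When $n/(\eta L)$ is a power of $\log(n/\eta)$, part a) gives the doubly logarithmic duration stated in \cite{GH}. The last bound of b) appears there with an extra factor $(\lambda_0-\lambda)^\alpha$, $\alpha>0$. That factor is bounded, so our form implies it.

\paragraph{Key Idea of the Proof.}
By \eqref{eq:sgd}, the factor multiplying $|\mu(t)|$ differs from $b_i(\lambda_0)$ by at most a constant times $\frac\eta n\sum_{u\le t}\mu(u)^2$. A trajectory which merely stays below $M$ can make this sum arbitrarily large. However, if it stays below $Me^{-dt}$ for a fixed $d>0$, or climbs to $M$ at a geometric rate, then the sum is $\mathcal O(\eta M^2/n)$, however small $\mu_0$ is. Restricting to these two kinds of trajectory costs arbitrarily little in the exponent.

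\paragraph{Organisation of the Paper.}
Two examples and a discussion of earlier work complete the introduction. Section \ref{sec:prelim} contains two elementary lemmas. Sections \ref{sec:inf} and \ref{sec:def} treat moderate spikes in the two regimes. Section \ref{sec:large} treats large spikes and deduces Theorem \ref{thm:main}.

\subsection{Examples}\label{sec:examples}

\paragraph{\em Why blocks are needed.}
Take $\eta\lambda_0=3$, and let $s_i^2=1,\frac16$ with probabilities $\frac13,\frac23$. The factors $b_i(\lambda_0)$ are $2$ and $\frac12$, so $\vartheta(\lambda_0)=1$. Forcing a spike by always drawing the first point gives only the exponent $\log_23$. The longer blocks of Section \ref{sec:def} recover every exponent above $1$.

\paragraph{\em Why a spike may end early.}
Take the single point $s=1$, with $\eta=1$, $\lambda_0=3.9$ and $\mu_0^2=2.9\,n$. Then $\mu(1)=0$, and the curvature stays at $3.61$ for ever, although $G>0$ on $(2,4)$. This is the \emph{spike collapse} of \cite{GH}, which accounts for the threshold $\lambda_{\rm coll}$ in Section \ref{sec:large}.

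\subsection{Literature Review and Discussion}

\paragraph{\em The original proof.}
The closest work, and the only earlier proof known to us, is \cite{GH}. We take from it the statements, the shifted factors $b_i^\pm$, the threshold $\lambda_{\rm coll}$, and the observation that a collapse must itself reduce the curvature. The exponential supermartingales behind Step 2 of Theorems \ref{thm:inf} and \ref{thm:largeinf} have counterparts there, and $\mu^2$ is telescoped in expectation in its appendix. Our proof of Theorem \ref{thm:largedef} is essentially the original one, which was already short.

\paragraph{\em Linear and nonlinear stability.}
Geometric decay of the loss limits the motion of the parameters, which in turn preserves the decay. This bootstrap is standard in the analysis of wide networks \cite{Du}. Chemnitz and Engel \cite{CE} prove, in a general setting, that the sign of a Lyapunov exponent determines whether SGD can accumulate at a minimum. Our deflationary upper bound is a quantitative stability statement of this kind. For moment Lyapunov exponents and escape from invariant sets of random systems, see \cite{BS,GHL}.

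\paragraph{\em Ruin estimates and Cram\'er's theorem.}
Lemma \ref{lem:lundberg} is Lundberg's inequality \cite{AA}, with predictable weights, proved by Ville's argument \cite{Ville}. Obtaining large-deviation lower bounds from repeated blocks goes back to Lanford \cite{Lanford}. Our choice of the block, by integrating a tail bound, is in the spirit of the proof of Cram\'er's theorem by Cerf and Petit \cite{CP}. What matters here is that repeated blocks also control the nonlinear error.

\section{Preliminaries}\label{sec:prelim}

Let $\cF_t$ be generated by $i(1),\dots,i(t)$. Given $M\ge|\mu_0|$, define
\[
\tau:=\inf\{t\ge0:|\mu(t)|\ge M\},\qquad \TK{\lambda}:=\inf\{t\ge0:\lambda(t)<\lambda\},\qquad h:=\log\frac{M}{|\mu_0|}.
\]
We write $b_i:=b_i(\lambda_0)$ and rescale by
\[
x_t:=\frac{\eta s_\star^2|\mu(t)|}{\sqrt n},\qquad X:=\frac{\eta s_\star^2M}{\sqrt n},\qquad k_t:=\eta s_\star^2\lambda(t),\qquad \sigma_i:=\frac{s_i^2}{s_\star^2}\in[0,1].
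\]
Thus $2<k_0<4$, and $\tau$ is the first time that $x_t\ge X=e^hx_0$. Requiring $M\le\kappa\sqrt{n/\eta}$ for a small constant $\kappa$ is the same as requiring $X$ to be at most a small constant. With $i=i(t+1)$, the dynamics become
\begin{equation}\label{eq:dyn}
x_{t+1}=\big|1-\sigma_ik_t+\sigma_i^2x_t^2\big|\,x_t,\qquad k_t-k_{t+1}=\sigma_i(4-\sigma_ik_t)\,x_t^2.
\end{equation}

\begin{lemma}[One Step]\label{lem:step}
For every $t\ge0$,
\begin{enumerate}[label=\roman*)]
\item $0\le k_t-k_{t+1}\le4x_t^2$ and $x_{t+1}\le3x_t$;
\item $|x_{t+1}-b_{i(t+1)}x_t|\le(k_0-k_t+x_t^2)\,x_t$;
\item if $x_{t+1}>x_t$, then $k_t-k_{t+1}\ge(4-k_0)\,x_{t+1}^2/18$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $2|a_rw_r|\le a_r^2+w_r^2$, we have $0\le2x_t\le k_t$. Induction in \eqref{eq:dyn} gives $k_t\le k_0<4$ and the first claim. Also $\sigma_i^2x_t^2\le(\sigma_ik_t)^2/4\le\sigma_ik_t$, so the expression inside the absolute value in \eqref{eq:dyn} lies in $[1-\sigma_ik_t,1]\subset[-3,1]$. This proves i), and ii) is the triangle inequality. Finally, $x_{t+1}>x_t$ forces $\sigma_ik_t>2$, hence $\sigma_i>\frac12$. Together with $x_t\ge x_{t+1}/3$, this gives iii).
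\end{proof}

For $\epsilon>0$, define the accumulated loss, a stopping time and shifted factors by
\[
H_t:=\sum_{u<t}x_u^2,\qquad T:=\tau\wedge\inf\{t:H_t>\epsilon\},\qquad b_i^\pm:=\max(b_i\pm5\epsilon,0).
\]
If $X^2\le\epsilon$ and $t<T$, then $k_0-k_t+x_t^2\le4H_t+X^2\le5\epsilon$. Hence, whenever $X^2\le\epsilon$,
\begin{equation}\label{eq:compare}
b^-_{i(t+1)}\,x_t\le x_{t+1}\le b^+_{i(t+1)}\,x_t\qquad\text{for all }t<T.
\end{equation}
The curvature plays no further part until Section \ref{sec:large}.

\begin{lemma}[Lundberg's Inequality]\label{lem:lundberg}
Let $\theta>0$, and let $\xi_t\in\mathbb R$ and $v_t\in[0,1]$ be adapted, with $\EE[e^{\theta\xi_{t+1}}|\cF_t]\le1$ for all $t\ge0$. Then, for every $y\in\mathbb R$,
\[
\PP\Big(\sum_{u<t}v_u\xi_{u+1}\ge y\text{ for some }t\ge0\Big)\le e^{-\theta y}.
\]
If $|\xi_{t+1}|\le D$ and $\EE[\xi_{t+1}|\cF_t]\le-d<0$, the hypothesis holds for every $\theta\in(0,d/D^2]$.
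\end{lemma}

\begin{proof}
By convexity, $e^{\theta v\xi}\le1-v+ve^{\theta\xi}$. So $\exp(\theta\sum_{u<t}v_u\xi_{u+1})$ is a non-negative supermartingale started at $1$, and stopping it when it reaches $e^{\theta y}$ gives the bound. For the last claim, $\theta D\le1$ and $e^z\le1+z+z^2$ on $[-1,1]$, so $\EE[e^{\theta\xi_{t+1}}|\cF_t]\le1-\theta d+\theta^2D^2\le1$.
\end{proof}

Unless weights are specified, we apply the lemma with $v_t=1$.

\section{Moderate Spikes in the Inflationary Regime}\label{sec:inf}

\begin{theorem}[cf.\ {\cite[Theorem 3]{GH}}]\label{thm:inf}
Let $G:=G(\lambda_0)>0$ and $0<\delta<1$. There are $\theta_0,\kappa,\gamma>0$ such that, for $|\mu_0|\le M\le\kappa\sqrt{n/\eta}$,
\[
\PP\Big(\tau\notin\Big[\frac{(1-\delta)h}{G},\frac{(1+\delta)h}{G}\Big]\Big)\le2\Big(\frac{|\mu_0|}{M}\Big)^{\theta_0}+2\exp\Big(-\gamma\frac{n}{\eta M^2}\Big).
\]
\end{theorem}

\begin{proof}
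\step{1. Parameters}
Let $g_-:=G/(1+\delta/2)$ and $g_+:=G/(1-\delta/2)$. All $b_i$ are positive, so we may fix $\epsilon$ so small that
\[
\xi_t^+:=\log b^+_{i(t)}-g_+,\qquad \xi_t^-:=g_--\log b^-_{i(t)}
\]
are bounded and have negative means. Lemma \ref{lem:lundberg} applies to both sequences with a common $\theta\le\frac12$. Choose $\kappa$ so that $X^2\le\epsilon$. By \eqref{eq:compare},
\begin{equation}\label{eq:log}
g_--\xi^-_{t+1}\le\log(x_{t+1}/x_t)\le g_++\xi^+_{t+1}\qquad(t<T).
\end{equation}
Put $\theta_0:=\theta\delta/6$. We may assume $h\ge6G/\delta$, since otherwise $G\le\log3$ gives $2e^{-\theta_0h}\ge2/\sqrt3>1$. If $\tau$ misses the stated interval, then $T=\tau<(1-\delta)h/G$, or $T>(1+\delta)h/G$, or $T<\tau$.

\step{2. Early or Late Arrival}
In the first case, summing \eqref{eq:log} gives
\[
\sum_{t=1}^T\xi_t^+\ge h-g_+T\ge\delta h/2.
\]
In the second case, $N:=\lfloor(1+\delta)h/G\rfloor<T$, so $x_N<X$ and
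\[
\sum_{t=1}^N\xi_t^-\ge g_-N-h\ge\delta h/3-G\ge\delta h/6.
\]
By Lemma \ref{lem:lundberg}, each case has probability at most $e^{-\theta_0h}$.

\step{3. Slow Escape}
If $T<\tau$, then $H_T>\epsilon$ and $x_T<X$. From \eqref{eq:log} and $2\log z\le z^2-1$,
\[
2x_t^2\,(g_--\xi^-_{t+1})\le x_{t+1}^2-x_t^2\qquad(t<T).
\]
Summing over $t<T$ and dividing by $2X^2$, we find
\[
\sum_{t<T}\frac{x_t^2}{X^2}\,\xi^-_{t+1}\ge\frac{g_-\epsilon}{X^2}-\frac12.
\]
Lemma \ref{lem:lundberg}, with $v_t=(x_t/X)^2\mathbf 1(t<T)$, gives $\PP(T<\tau)\le2\exp(-\theta g_-\epsilon/X^2)$. This is the last term of the theorem, with $\gamma=\theta g_-\epsilon/(\eta s_\star^4)$.
\end{proof}

\section{Moderate Spikes in the Deflationary Regime}\label{sec:def}

Let $G(\lambda_0)<0$, the value $-\infty$ included. The function $\theta\mapsto\sum_ip_ib_i^\theta$ is convex on $(0,\infty)$ and is less than $1$ for small $\theta$. It tends to infinity, because $\max_ib_i=k_0-1>1$. So $\vartheta:=\vartheta(\lambda_0)\in(0,\infty)$, and the function is less than $1$ on $(0,\vartheta)$ and greater than $1$ on $(\vartheta,\infty)$.

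\begin{theorem}[cf.\ {\cite[Theorem 4]{GH}}]\label{thm:def}
Let $G(\lambda_0)<0$ and $0<\vartheta_-<\vartheta<\vartheta_+$. There are $\kappa,c>0$ such that, for $|\mu_0|\le M\le\kappa\sqrt{n/\eta}$,
\[
c\,\Big(\frac{|\mu_0|}{M}\Big)^{\vartheta_+}\le\PP(\tau<\infty)\le\Big(\frac{|\mu_0|}{M}\Big)^{\vartheta_-}.
\]
\end{theorem}

\begin{proof}
We choose $\epsilon$ and $\kappa$ separately for the two bounds, and take the smaller $\kappa$.

\step{1. Upper Bound: A Decaying Barrier}
Fix $\epsilon,d>0$ with $\sum_ip_i(e^db_i^+)^{\vartheta_-}\le1$, and choose $\kappa$ so that $X^2\le\epsilon(1-e^{-2d})$. Apply Lemma \ref{lem:lundberg} to $\xi_t:=d+\log b^+_{i(t)}$. Outside an event of probability at most $e^{-\vartheta_-h}$, all partial sums of $\xi$ are less than $h$. Then \eqref{eq:compare} gives
\[
x_t<Xe^{-dt}\qquad\text{for all finite }t\le T.
\]
If $T$ were finite, we would have $x_T<X$ and $H_T\le X^2/(1-e^{-2d})\le\epsilon$, contrary to its definition. So $\tau=T=\infty$.

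\step{2. Lower Bound: One Good Block}
Fix $\theta\in(\vartheta,\vartheta_+)$ and $\epsilon>0$ with $\sum_ip_i(b_i^-)^\theta>1$. The products $W_N:=b^-_{i(1)}\cdots b^-_{i(N)}$ then satisfy $\EE W_N^\theta\to\infty$. Hence there are $N\ge1$ and $z>1$ with
\begin{equation}\label{eq:block}
\PP(W_N\ge z)\ge z^{-\vartheta_+},
\end{equation}
since otherwise $\EE W_N^\theta\le1+\int_1^\infty\theta z^{\theta-1-\vartheta_+}\,dz<\infty$ uniformly in $N$. Fix such $N$ and $z$, and choose $\kappa$ so that $N9^NX^2\le\epsilon(1-z^{-2})$.

\step{3. Lower Bound: Repetition}
Cut the draws into consecutive blocks of length $N$. Call a block \emph{good} if the product of its factors $b^-_{i(t)}$ is at least $z$. By \eqref{eq:block} and independence, the first $J:=\lceil h/\log z\rceil$ blocks are all good with probability at least
\[
z^{-\vartheta_+J}\ge z^{-\vartheta_+}e^{-\vartheta_+h}.
\]
On this event, \eqref{eq:compare} gives $x_{jN}\ge z\,x_{(j-1)N}$ whenever $1\le j\le J$ and $jN\le T$. Since $z^Jx_0\ge X$, it follows that $T\le JN$. The values $x_{jN}$ with $jN<T$ are below $X$ and grow by a factor of at least $z$, so their squares sum to at most $X^2/(1-z^{-2})$. Within a block, $x_t$ grows by a factor of at most $3^N$, by Lemma \ref{lem:step}i). Therefore
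\[
H_T\le N9^N\frac{X^2}{1-z^{-2}}\le\epsilon,
\]
and so $\tau=T<\infty$. This proves the lower bound with $c=z^{-\vartheta_+}$.
\end{proof}

\section{Large Spikes}\label{sec:large}

We now follow the process after time $\tau$. Let $M\ge|\mu_0|$ be any threshold with $\PP(\tau<\infty)>0$, and write $\PP^*:=\PP(\,\cdot\,|\,\tau<\infty)$. Under $\PP^*$, the draws after $\tau$ are independent with law $\{p_i\}$, and independent of $\cF_\tau$. For $0<M_-<M$ and a target $\lambda\le\lambda_0$, set
\[
\tau_\downarrow:=\inf\{t\ge\tau:|\mu(t)|\le M_-\},\qquad \rho:=\frac{n(\lambda_0-\lambda)}{\eta M^2},\qquad \Delta:=\eta s_\star^2(\lambda_0-\lambda)=\frac{\rho X^2}{s_\star^2}.
\]
Thus $t<\TK{\lambda}$ if and only if $k_0-k_t\le\Delta$.

Suppose first that $G(\lambda_0)>0$, and let $\lambda_\star:=\sup\{\zeta<\lambda_0:G(\zeta)\le0\}$. Since $G(\lambda_{\rm crit})\le0$, continuity gives $\lambda_\star\in[\lambda_{\rm crit},\lambda_0)$ and $G(\lambda_\star)=0$. Following \cite{GH}, put
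\[
\lambda_{\rm coll}:=\sup\Big\{\zeta-\frac{(4-\eta\zeta s_i^2)(\eta\zeta s_i^2-1)}{\eta s_i^2}\big(1-e^{-G(\zeta)/2}\big):\ \zeta\in[\lambda_\star,\lambda_0],\ \eta\zeta s_i^2>1\Big\}.
\]
No $b_i(\cdot)$ vanishes on $[\lambda_\star,\lambda_0]$, so the admissible pairs $(\zeta,i)$ form a compact set and the supremum is attained. Hence $\lambda_\star\le\lambda_{\rm coll}<\lambda_0$.

\begin{theorem}[cf.\ {\cite[Theorem 5]{GH}}]\label{thm:largeinf}
Let $G(\lambda_0)>0$, $\lambda\in(\lambda_\star,\lambda_0)$ and $\lambda^+:=\max(\lambda,\lambda_{\rm coll})$. With $\zeta$ ranging over $[\lambda^+,\lambda_0]$, define
\[
q:=\min_\zeta G(\zeta)>0,\qquad D:=1+\max_{i,\zeta}|\log b_i(\zeta)|,\qquad \theta:=\frac{q}{4D^2},\qquad R:=\frac{18\rho}{s_\star^2(4-k_0)}.
\]
Then, for every integer $j\ge0$,
\begin{align}
\PP^*\big(\TK{\lambda^+}>\tau+j\big)&\le\max(1,R)\,e^{-\theta qj/4},\label{eq:time}\\
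\PP^*\big(\tau_\downarrow<\TK{\lambda^+}\big)&\le(M_-/M)^\theta.\label{eq:down}
\end{align}
If $|\mu_0|<M$, then $\max(1,R)$ may be replaced by $R$.
\end{theorem}

At the height $M=c\sqrt{n/(\eta\log(n/\eta))}$ used in \cite{GH}, we have $R=C(\lambda_0-\lambda)\log(n/\eta)$, which is the prefactor stated there.

\begin{proof}
\step{1. No Collapse above $\lambda_{\rm coll}$}
Let $t+1<\TK{\lambda^+}$, $i=i(t+1)$ and $\zeta=\lambda(t)$. We claim that
\begin{equation}\label{eq:nocollapse}
x_{t+1}\ge e^{-G(\zeta)/2}\,b_i(\zeta)\,x_t.
\end{equation}
If $\sigma_ik_t\le1$, then \eqref{eq:dyn} even gives $x_{t+1}\ge b_i(\zeta)x_t$. Otherwise $b_i(\zeta)=\sigma_ik_t-1$, and $\lambda(t+1)\ge\lambda_{\rm coll}$ implies
\[
\sigma_i(4-\sigma_ik_t)\,x_t^2=k_t-k_{t+1}\le\frac{(4-\sigma_ik_t)\,b_i(\zeta)}{\sigma_i}\big(1-e^{-G(\zeta)/2}\big).
\]
Thus $b_i(\zeta)-\sigma_i^2x_t^2\ge e^{-G(\zeta)/2}b_i(\zeta)$, which proves \eqref{eq:nocollapse}.

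\step{2. A Growing Barrier}
Let $\zeta_t:=\max(\lambda(t),\lambda^+)$ and $\xi_{t+1}:=\frac34G(\zeta_t)-\log b_{i(t+1)}(\zeta_t)$. Then $|\xi_{t+1}|\le D$, because $\frac34\log3<1$, and $\EE[\xi_{t+1}|\cF_t]\le-q/4$. By \eqref{eq:nocollapse}, $x_{t+1}\ge e^{q/4-\xi_{t+1}}x_t$ whenever $t+1<\TK{\lambda^+}$. Lemma \ref{lem:lundberg}, applied from time $\tau$, gives for every $y\in\mathbb R$
\begin{equation}\label{eq:barrier}
\PP^*\big(x_{\tau+j}\le x_\tau e^{qj/4-y}\text{ for some }j\ge0\text{ with }\tau+j<\TK{\lambda^+}\big)\le e^{-\theta y}.
\end{equation}
Since $x_\tau\ge X$, the choice $y=\log(M/M_-)$ proves \eqref{eq:down}.

\step{3. A Ceiling}
Let $t<\TK{\lambda^+}$ and $x_t>x_0$. Applying Lemma \ref{lem:step}iii) to the first step which reaches the level $x_t$, we get
\begin{equation}\label{eq:ceiling}
x_t^2\le\frac{18(k_0-k_t)}{4-k_0}\le\frac{18\Delta}{4-k_0}=RX^2.
\end{equation}
As $x_0\le X\le x_\tau$, we have $x_t\le\max(1,R)^{1/2}x_\tau$ for all $t<\TK{\lambda^+}$. Now \eqref{eq:time} follows from \eqref{eq:barrier} with $y=qj/4-\frac12\log\max(1,R)$, because $\theta\le1$. Finally, if $x_0<X$ and $R<1$, then \eqref{eq:ceiling} rules out $\tau<\TK{\lambda^+}$, so the left side of \eqref{eq:time} is zero.
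\end{proof}

The last estimate is needed in the deflationary regime, but holds whatever the sign of $G$. Let $a_-:=\min\{4s_i^2-\eta\lambda_0s_i^4:s_i\ne0\}>0$ and $a_+:=4s_\star^2$.

\begin{theorem}[cf.\ {\cite[Theorem 6]{GH}}]\label{thm:largedef}
Let $\delta>0$ with $p_{3\delta}>0$, and let $0\le\lambda_0-\lambda\le\delta\lambda_{\max}\min(\frac14,\frac{a_-}{a_+})$. Then
\[
\PP^*\big(\TK{\lambda}<\infty,\ \TK{\lambda}\le\tau_\downarrow\big)\ge\min\Big\{1,\ p_{3\delta}\Big(\frac{\rho}{a_-}\Big)^{-\alpha}\Big\},\qquad \alpha:=-\frac{\log p_{3\delta}}{2\log(1+\delta)},
\]
where the right side is read as $1$ if $\rho=0$.
\end{theorem}

\begin{proof}
Let $X_+:=X\sqrt{\rho/a_-}$, so that $X_+^2=s_\star^2\Delta/a_-$. The condition on $\lambda$ says that $\Delta\le\delta$ and $X_+^2\le\delta$. Let $S$ be the first $t\ge\tau$ with $\lambda(t)<\lambda$ or $x_t>X_+$. By Lemma \ref{lem:step}ii),
\[
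x_{t+1}\ge(1+\delta)x_t\qquad\text{if }\tau\le t<S\text{ and }i(t+1)\in I_{3\delta}.
\]
Let $N\ge0$ be the least integer with $(1+\delta)^{2N}>\rho/a_-$. The $N$ draws after $\tau$ all lie in $I_{3\delta}$ with probability $p_{3\delta}^N$, which is at least the claimed bound. On this event, $S\le\tau+N$ and $x_t\ge X$ for $\tau\le t\le S$. If $\lambda(S)<\lambda$, we are done. Otherwise $x_S>X_+$. The state then stays fixed until the next draw with $s_i\ne0$, which occurs almost surely and lowers $k_t$ by at least $a_-x_S^2/s_\star^2>\Delta$.
\end{proof}

\begin{remark}
Three details differ from the printed statements in \cite{GH}. First, $\lambda_\star$ is described there as the left endpoint of the inflationary interval containing $\lambda_0$, but displayed with an infimum; we follow the description. Second, the maximum in \eqref{eq:time} is necessary when $|\mu_0|=M$, as $j=0$ and $\lambda\uparrow\lambda_0$ show. Third, the minimum in Theorem \ref{thm:largedef} is necessary, since its second entry can exceed $1$.
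\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
With $M=\sqrt L$, the first claims of a) and b) follow from Theorems \ref{thm:inf} and \ref{thm:def}. The second claim of a) follows from \eqref{eq:time} with $\lambda=\lambda_\dagger:=(\lambda_{\rm coll}+\lambda_0)/2$.

For the second claim of b), let $C:=\frac13\min(\frac14,\frac{a_-}{a_+})$ and $M:=\max(|\mu_0|,\kappa\sqrt{n/\eta})$. Then $\PP(\tau<\infty)$ is at least a constant times $(|\mu_0|/\sqrt{n/\eta})^{\vartheta_+}$. This follows from Theorem \ref{thm:def} if $M>|\mu_0|$, and from $\tau=0$ and $|\mu_0|\le\lambda_0\sqrt n/2$ otherwise. Since $\rho\le C\delta\lambda_{\max}/\kappa^2$, Theorem \ref{thm:largedef}, with $\delta/3$ in place of $\delta$, bounds $\PP^*(\TK{\lambda}<\infty)$ below by a positive constant. Multiplying the two bounds completes the proof.
\end{proof}

\end{document}
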